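# Characterizing the Tradeoff between Record Length and SVD Cutoff in DMD with Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic mode decomposition with control (DMDc) is often trained on one record that is far shorter than the state dimension. We ask how accurate the model can be when its singular values are cut at level $\delta$, and whether another experiment or algorithm could do better. We consider strictly contractive linear plants of arbitrary dimension that start at rest and have numerical range in a given convex set. If the actuators are switched on in turn with pulses, steps, or a sinusoid, DMDc is stable and minimax optimal up to polynomial factors, provided the optimal error is small enough. For symmetric positive semidefinite plants, and in the limit of long relaxation times and much smaller cutoffs, the worst-case error is $\delta^{\gamma+o(1)}$. The exponent $\gamma$ is an explicit semicircle integral determined by the record length per actuator.

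## 1. Introduction

Dynamic mode decomposition (DMD) fits a low-order linear model to snapshots by means of a truncated singular value decomposition (SVD), and is closely related to Krylov methods (Schmid, 2010). Its extension to actuated systems, DMDc, is due to Proctor et al. (2016). The method suits spatially distributed plants, for which a record long enough to identify the full model is rarely available.

Korda and Mezić (2018) prove convergence of extended DMD for large samples, and Nüske et al. (2023) give finite-data bounds under independent or ergodic sampling. Lu and Tartakovsky (2019) bound the prediction error of DMD without control. Ulusarslan et al. (2026) and Wu (2026) study what a given experiment makes identifiable. Our starting point is Lu, Shin, and Zavala (2020), who bound the prediction error of DMDc and observe, for a diffusion system, a strong dependence on the sample size and the truncation orders. Their bound presumes that the fitted model is stable. Its constants involve the unknown model error, so it gives no rate.

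Limits on experiment length are a classical topic in worst-case identification (Helmicki et al., 1991; Dahleh et al., 1993; Zames et al., 1994), where plants are typically described by the length or decay of their impulse response. Closest to our analysis, Brown and Grabovsky (2024) show that a completely monotone function known to precision $\delta$ on $[0,1]$ is determined at $t>1$ to precision $\delta^{(2/\pi)\arcsin(1/t)+o(1)}$. That result concerns one scalar function at one instant, and involves neither inputs nor a fitted dynamical model.

In this work, we ask **how long a record DMDc needs at a given SVD cutoff, and whether any method can manage with less**. For the contractive plants of Assumption 1, we bound the error of DMDc with staggered inputs from above, and the error of every method with every bounded input from below. Once the error is small, the bounds agree up to polynomial factors that do not involve the state dimension.

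We then evaluate the bounds for symmetric positive semidefinite plants. With $m$ snapshots, $q$ actuators, and a relaxation time of $\kappa$ steps, the worst-case error is $\delta^{\gamma(\tau)+o(1)}$, where

$$
\tau=\frac{\pi(m-1)}{2q\kappa\log(1/\delta)},\qquad
\gamma(\tau)=\frac4\pi\int_0^{\min(1,\sqrt\tau)}\sqrt{1-y^2}\,dy. \tag{1}
$$

This holds as $\kappa\to\infty$, with $\log(1/\delta)$ dominating the logarithms of the other parameters (Corollary 8). In this limit, full precision takes $(2/\pi)\log(1/\delta)$ relaxation times per actuator. Half of the digits are obtained from the first 16% of that record.

Section 2 describes DMDc and the error measure. Section 3 contains the results and proofs, Section 4 evaluates (1) for a diffusion system, and Section 5 concludes.

## 2. DMD with Control (DMDc)

Consider the real system

$$
x_{k+1}=Ax_k+Bu_k,\qquad x_1=0,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^q .
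$$

Norms are Euclidean or spectral. All inputs, for training and for testing, satisfy $\|u_k\|\le1$. One experiment gives

$$
Y=[x_2\cdots x_m],\qquad X=[x_1\cdots x_{m-1}]=YS,\qquad \Upsilon=[u_1\cdots u_{m-1}],
$$

where $S$ has ones on its superdiagonal and zeros elsewhere. With $\Theta=[A\ B]$ and $\Omega=[X^T\ \Upsilon^T]^T$,

$$
Y=\Theta\Omega=\sum_{j\ge0}A^jB\Upsilon S^j. \tag{2}
$$

A *record with noise level* $\sigma$ is any $Y'$ with $\|Y'-Y\|\le\sigma$. We form $X'=Y'S$ and $\Omega'$ from it.

*DMDc with cutoff* $\delta$ keeps the $s$ singular values of $\Omega'$ that exceed $\delta$, which gives the truncation $\Omega'_s$. It also keeps the $r$ left singular vectors $U_r$ of $Y'$ whose singular values exceed $2\delta$. (The factor 2 will ensure the customary relation $r\le s$.) The model is

$$
\hat\Theta=[\hat A\ \hat B]=Y'(\Omega_s')^\dagger,\qquad
\tilde x_{k+1}=U_r^T\hat AU_r\tilde x_k+U_r^T\hat Bu_k,\qquad \hat x_k=U_r\tilde x_k,
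$$

with $\tilde x_1=0$. Its error is

$$
\mathcal E=\sup\{\|x_k-\hat x_k\|:\ k\ge1,\ \text{all test inputs}\}.
$$

This includes every continuation of the training input beyond time $m$.

A *method* is any map from $(\Upsilon,Y')$ to a predictor of the states under test inputs. The predictor need not be linear or of low order. The *worst-case error* of a method is the supremum of $\mathcal E$ over the plants of Assumption 1 and over their records at the given noise level.

## 3. Predictive Accuracy from Short Records

### 3.1 Preliminaries

Fix $\kappa\ge1$ and $\rho=e^{-1/\kappa}$, so that $1-\rho\ge1/(2\kappa)$. Let $0<\delta\le1/e$ and $L=\lceil\log(1/\delta)\rceil$. Let $K\subset\mathbb C$ be compact, convex, and symmetric about the real axis, with $[0,\rho]\subset K\subset\{|\lambda|\le\rho\}$. The closed unit disc is $\mathbb D$. We write $\|p\|_K$ for the maximum of $|p|$ on $K$, and $\|p\|_2$ for the Euclidean norm of the coefficients of a polynomial. Constants $c,c_1,c_2,\dots$ are positive and absolute.

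*Assumption 1.* $\|A\|\le\rho$, $\|B\|\le1$, and the numerical range of $A$ lies in $K$. The dimension $n$ is arbitrary.

The choice $K=[0,\rho]$ gives the symmetric matrices with $0\preceq A\preceq\rho I$. For every $K$, the theorem of Crouzeix and Palencia (2017) gives $\|p(A)\|\le(1+\sqrt2)\|p\|_K$ for all polynomials $p$.

*Assumption 2 (staggered input).* We have $m=qh+1$ for an integer $h\ge2$. Actuator $i$ is idle before time $t_i=1+(i-1)h$ and then plays a waveform $w_0,w_1,\dots$ common to all actuators. The matrix $w(S)=\sum_jw_jS^j$ satisfies $\|w(S)^{-1}\|\le\Lambda$, where $\Lambda\ge1$.

A unit pulse has $\Lambda=1$, and the step $w_j=q^{-1/2}$ has $\Lambda=2\sqrt q$. The sinusoid $w_j=q^{-1/2}\sin((j+1)\omega)$ has $\Lambda=4\sqrt q/|\sin\omega|$, because $w(S)^{-1}=\sqrt q\,(I-2S\cos\omega+S^2)/\sin\omega$. Assumption 2 is used only for upper bounds.

The analysis is organized around the cost of extrapolating powers of $\lambda$:

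$$
E(h,\delta)=\sup_{j\ge0}\ \min_{\deg p\le h-2}\Big(\|\lambda^j-p\|_K+\delta\|p\|_2\Big). \tag{3}
$$

By the symmetry of $K$, the minimum is attained with real coefficients. Taking $j=0$ and evaluating at $\lambda=0$ shows that $E(h,\delta)\ge\delta$.

**Lemma 1.** *Let $K'$ be $K$ or $\mathbb D$, and let $\beta=1/(30m^2)$. If $\deg p\le m$, $\mu\in K'$, and $|\lambda-\mu|\le\beta$, then $|p(\lambda)-p(\mu)|\le\frac12\|p\|_{K'}$.*

**Proof.** The point $\mu$ lies on a segment in $K'$ of length at least $1/(2e)$. Markov's inequality on this segment gives $|p^{(k)}(\mu)|\le(4em^2)^k\|p\|_{K'}$. Sum the Taylor series and use $e^{4e/30}-1<1/2$. ∎

For $|z|=1$ we will encounter polynomials satisfying

$$
\deg f\le m-1,\qquad f(z)=1,\qquad \|f\|_K\le\varepsilon^q,\qquad \|f\|_{\mathbb D}\le(\varepsilon/\delta)^q. \tag{4}
$$

The next lemma supplies a polynomial substitute for $f^{1/q}$. It uses weighted Fekete points (see Saff and Totik, 1997).

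**Lemma 2.** *If $m=qh+1$ and (4) holds, there is a polynomial $g$ with $\deg g\le h-1$, $g(z)=1$, and $\max(\|g\|_K,\delta\|g\|_{\mathbb D})\le960m^3\varepsilon$.*

**Proof.** Let $v=1$ on $K$ and $v=\delta$ on $\mathbb D\setminus K$. Since $v$ is upper semicontinuous, some $\lambda_1,\dots,\lambda_h\in\mathbb D$ maximize $\prod_{i<j}|\lambda_i-\lambda_j|\prod_iv(\lambda_i)$. By maximality, their Lagrange polynomials satisfy $v|\ell_i|\le v_i:=v(\lambda_i)$ on $\mathbb D$.

Put $M=\max_i|\ell_i(z)|/v_i$, and let $g=\ell_i/\ell_i(z)$ for a maximizing $i$. Then $\max(\|g\|_K,\delta\|g\|_{\mathbb D})\le1/M$. It suffices to show that $M\varepsilon\ge\beta/(32h)$.

Apply Lemma 1 with $K'=K$ if $\lambda_i\in K$, and with $K'=\mathbb D$ otherwise. On the disc $D_i=\{|\lambda-\lambda_i|\le\beta\}$ this gives

$$
|\ell_i|\ge\tfrac12,\qquad |f|\le2(\varepsilon/v_i)^q .
$$

In particular, $D_i$ contains no other node. If $z$ lies in some $D_i$, these inequalities give $M\varepsilon\ge1/4$, which suffices.

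Otherwise let $Q=\prod_i(\lambda-\lambda_i)$. The integrand below is $O(\lambda^{-2})$ at infinity, so the residue theorem gives

$$
1=f(z)=\sum_i\frac1{2\pi \mathrm i}\oint_{|\lambda-\lambda_i|=\beta/2}f(\lambda)\frac{Q(z)^q}{Q(\lambda)^q}\Big(\frac1{\lambda-\lambda_1}+\frac1{z-\lambda}\Big)d\lambda .
$$

On the $i$th circle the bracket has modulus at most $4/\beta$, and

$$
\Big|\frac{Q(z)}{Q(\lambda)}\Big|=\frac{|z-\lambda_i|\,|\ell_i(z)|}{|\lambda-\lambda_i|\,|\ell_i(\lambda)|}\le\frac{8Mv_i}{\beta}.
$$

Hence $1\le4h(8M\varepsilon/\beta)^q$, and so $M\varepsilon\ge\beta/(32h)$. ∎

### 3.2 Stability and Error Dynamics of the DMDc Model

**Theorem 3.** *Let Assumptions 1 and 2 hold, let the noise level be $\sigma\le\delta/(16\kappa)$, and suppose that $\theta:=q\Lambda E(h,\delta)\le1/(64\kappa)$. Then DMDc with cutoff $\delta$ has $r\le s$ and*

$$
\|\hat A\|\le1-\frac1{4\kappa},\qquad \mathcal E\le288\,q\Lambda\kappa^2L\,E(h,\delta).
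$$

**Proof.** For a matrix $W$ with $n+q$ rows, define the seminorm

$$
\langle W\rangle=\min_C\big(\|W-\Omega C\|+\delta\|C\|\big).
$$

It satisfies $\langle W\rangle\le\|W\|$ and $\langle WM\rangle\le\langle W\rangle\|M\|$. Let $J_x=[I_n\ 0]^T$ and $J_u=[0\ I_q]^T$.

*Step 1: the record nearly spans every response.* Let $\Omega_0$ be the data matrix for unit pulses. By (2), $\Omega_0=\Omega\,w(S)^{-1}$. In the pulse experiment put $Z=[x_{t_1+1}\cdots x_{t_q+1}]$. With $S_q$ the $q\times q$ shift,

$$
B=Z-A^hZS_q,\qquad\text{and hence}\qquad \|Z\|\le q.
$$

The columns of $\Omega_0$ are those of $J_xA^jZ$ for $0\le j\le h-2$, together with those of $J_xA^{h-1}ZS_q+J_u$.

For real $p$ of degree at most $h-2$, we therefore have $J_xp(A)Z=\Omega_0C$ with $\|C\|=\|p\|_2$. Indeed, the columns of $C$ hold the coefficients of $p$ on disjoint supports. The Crouzeix–Palencia bound and (3) give $\langle J_xA^jZ\rangle\le3\theta$ for all $j\ge0$. Consequently,

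$$
\langle J_xA^jB\rangle\le\min(6\theta,\rho^j),\qquad \langle J_u\rangle\le\delta\Lambda+3\theta\le4\theta. \tag{5}
$$

*Step 2: the model is accurate on what the record spans.* Let $P=\Omega'_s(\Omega'_s)^\dagger$, $\Pi=U_rU_r^T$, and $N=Y'-\Theta\Omega'$. Then $\|N\|\le2\sigma$ and

$$
\hat\Theta=\Theta P+N(\Omega'_s)^\dagger,\qquad \|N(\Omega'_s)^\dagger\|\le\frac1{8\kappa}. \tag{6}
$$

Since $\|\Theta\|\le\sqrt2$, we get $\|\hat\Theta\|\le2$ and

$$
\|Y'-\hat\Theta\Omega'\|=\|\Theta(I-P)\Omega'+N(I-(\Omega_s')^\dagger\Omega')\|\le\sqrt2\,\delta+2\sigma<2\delta .
$$

As $\hat\Theta\Omega'$ has rank at most $s$, this proves $r\le s$.

Put $\Delta=\Theta-\Pi\hat\Theta$, so that $\|\Delta\|\le4$. The identity

$$
\Delta\Omega=(Y-Y')+(I-\Pi)Y'+\Pi(Y'-\hat\Theta\Omega')+\Pi\hat\Theta(\Omega'-\Omega)
$$

gives $\|\Delta\Omega\|\le(2+\sqrt2)\delta+5\sigma\le4\delta$. Also $\|(I-P)\Omega\|\le\delta+\sigma$. Thus, for every $W$,

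$$
\|\Delta W\|\le4\langle W\rangle,\qquad \|(I-P)W\|\le2\langle W\rangle. \tag{7}
$$

*Step 3: stability.* By (6) and $J_u^TJ_x=0$,

$$
\hat A=AJ_x^TPJ_x-BJ_u^T(I-P)J_x+N(\Omega'_s)^\dagger J_x .
$$

From (5)–(7), $\|\hat A\|\le\rho+8\theta+1/(8\kappa)\le1-1/(4\kappa)$.

*Step 4: error dynamics.* As in Lu, Shin, and Zavala (2020), the error $e_k=x_k-\hat x_k$ obeys

$$
e_{k+1}=\Pi\hat Ae_k+\Delta\xi_k,\qquad e_1=0,\qquad \xi_k=J_uu_k+\sum_{j=0}^{k-2}J_xA^jBu_{k-1-j}.
$$

Splitting the sum at $j=\lceil\kappa L\rceil$ and using (5),

$$
\langle\xi_k\rangle\le4\theta+12\kappa L\theta+2\kappa\delta\le18\kappa L\theta .
$$

Step 3 and (7) now give $\|e_k\|\le4\kappa\cdot4\cdot18\kappa L\theta$. ∎

### 3.3 Limits for Arbitrary Inputs and Methods

Staggering allots only $h$ samples to each actuator, and one might hope to gain by exciting all of them throughout the record. A determinant shows that the samples have to be shared in any case.

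**Lemma 4.** *Fix $m\ge2$ and any training input. There is $\eta>0$ with the following properties.*

*(i) Every method has worst-case error at least $\eta/2$ at noise level $\delta$. The same bound holds for DMDc with cutoff $\delta$ on exact data.*

*(ii) For each $|z|=1$, some polynomial satisfies (4) with $\varepsilon=c_1m^2\eta$.*

**Proof.** The boundary of $K$ has length at most $2\pi$. It thus has a $\beta$-net $\Gamma$, closed under conjugation, with $|\Gamma|\le c_2m^2$. By Lemma 1 and the maximum principle, $\|p\|_K\le2\max_\Gamma|p|$ whenever $\deg p\le m$. Pairing with unit vectors extends this to matrix polynomials.

Take

$$
A=\operatorname{diag}(\lambda)_{\lambda\in\Gamma}\otimes I_q,\qquad B=|\Gamma|^{-1/2}\,\mathbf 1\otimes I_q .
$$

Combining conjugate nodes gives a unitarily equivalent real pair, with which we identify $(A,B)$. The plants $(A,tB)$, $0<t\le1$, satisfy Assumption 1.

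Let $Y$ be the data of $(A,B)$ and $G(z)=(zI-A)^{-1}B$. Let $\Pi_t$ project onto the left singular vectors of $tY$ with singular values above $\delta$. Define

$$
\eta=\sup_{0<t\le1}\ \max_{|z|=1}\ t\,\|(I-\Pi_t)G(z)\| .
$$

*(i)* The matrix $O=2\Pi_t-I$ is orthogonal. The plants $(A,tB)$ and $(OAO,tOB)$ share the record $t\Pi_tY$ at noise level $\delta$. Under any test input, their states $x_k$ and $Ox_k$ differ by $2(I-\Pi_t)x_k$. Every method therefore errs by at least $\|(I-\Pi_t)x_k\|$ on one of them. DMDc on the exact data $tY$ errs by at least as much, because its predictions lie in the range of $\Pi_t$.

Now use the real and imaginary parts of $z^kv$, with $v\in\mathbb C^q$ a unit vector, as test inputs. The states approach the real and imaginary parts of $tz^kG(z)v$. Taking suprema over $k,v,z,t$ proves (i).

*(ii)* Suppose that $Y$ has a singular value $d>\delta$ with left singular vector $y$. For $t=\delta/d$ we have $\Pi_ty=0$, so $\|y^TG(z)\|/d\le\eta/\delta$. There are fewer than $m$ such singular values. Hence $\Pi_1G(z)=YC$ for a matrix $C$ with

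$$
\|G(z)-YC\|\le\eta,\qquad \|C\|\le\sqrt m\,\eta/\delta .
$$

Also $\|Y\|\le m^{3/2}$ and $\|G(z)\|\ge1/2$. The choice $t=\delta m^{-3/2}$ has $\Pi_t=0$, and so $1\le2m^{3/2}\eta/\delta$.

Consider the $q\times q$ matrix polynomial

$$
R(\lambda)=I-(z-\lambda)\Upsilon(I-\lambda S)^{-1}C,
$$

which has degree at most $m-1$. By (2), the block of $G(z)-YC$ at $\lambda\in\Gamma$ is $|\Gamma|^{-1/2}R(\lambda)/(z-\lambda)$. Therefore $\|R\|\le4|\Gamma|^{1/2}\eta$ on $K$. On $\mathbb D$, the bounds $\|\Upsilon\|\le\sqrt m$ and $\|(I-\lambda S)^{-1}\|\le m$ give

$$
\|R\|\le1+2m^2\eta/\delta\le4m^2\eta/\delta .
$$

Let $f=\det R$. Then $f(z)=1$ and $|f|\le\|R\|^q$. Finally, Sylvester's determinant identity and $\det(I-\lambda S)=1$ give

$$
f(\lambda)=\det\big(I-\lambda S-(z-\lambda)C\Upsilon\big).
$$

This matrix has order $m-1$ and is affine in $\lambda$. Hence $\deg f\le m-1$. ∎

Let $\mathcal E_*(\sigma)$ be the infimum of the worst-case error at noise level $\sigma$, over all methods and all training inputs with $m$ snapshots.

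**Theorem 5.** *If $m=qh+1$ and $h\ge2$, then $E(h,\delta)\le c_3\kappa m^6\,\mathcal E_*(\delta)$.*

**Proof.** Fix a training input. For each $|z|=1$, Lemmas 4 and 2 provide $g$ of degree at most $h-1$ with $g(z)=1$ and $\max(\|g\|_K,\delta\|g\|_{\mathbb D})\le960c_1m^5\eta$. The polynomial $p=(1-g)/(z-\lambda)$ has degree at most $h-2$ and satisfies

$$
\|(z-\lambda)^{-1}-p\|_K\le2\kappa\|g\|_K,\qquad \|p\|_2\le\|p\|_{\mathbb D}\le\|g'\|_{\mathbb D}\le h\|g\|_{\mathbb D}.
$$

The last step is Bernstein's inequality.

The map $F\mapsto\min_{\deg p\le h-2}(\|F-p\|_K+\delta\|p\|_2)$ is a continuous seminorm on $C(K)$. We have shown that its value at each $(z-\lambda)^{-1}$ is at most $960c_1(2\kappa+h)m^5\eta$. Since

$$
\lambda^j=\frac1{2\pi\mathrm i}\oint_{|z|=1}\frac{z^j\,dz}{z-\lambda},
$$

the same bound holds for $E(h,\delta)$. Lemma 4(i) completes the proof. ∎

**Corollary 6.** *Let Assumptions 1 and 2 hold, with noise level $\sigma>0$ and cutoff $\delta=16\kappa\sigma\le1/e$. The DMDc model is stable and satisfies*

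$$
\mathcal E\le c_4\,q\Lambda\kappa^4m^6L\,\mathcal E_*(\sigma)
$$

*whenever the right-hand side is at most 1.*

**Proof.** By (3), $E(h,\delta)\le16\kappa E(h,\sigma)$. Theorem 5 at level $\sigma$ shows that the right-hand side dominates $288\kappa^2L\theta$ for suitable $c_4$. If it is at most 1, Theorem 3 applies. ∎

### 3.4 The Error Exponent for Symmetric Systems

We now reach the main result, with $\tau$ and $\gamma$ as in (1).

**Theorem 7.** *Let $K=[0,\rho]$.*

*(a) For every $m\ge2$ and every training input, every method has worst-case error at least*

$$
c\,m^{-2}\,\delta^{\gamma(\tau)}
$$

*at noise level $\delta$. The same bound holds for DMDc with cutoff $\delta$ on exact data.*

*(b) Let Assumptions 1 and 2 hold, with $h\ge2L+3$ and $\sigma\le\delta/(16\kappa)$. Put $\tau'=\tau(h-2L-2)/h$. The DMDc model with cutoff $\delta$ is stable and satisfies*

$$
\mathcal E\le1200\,q\Lambda\kappa^2L^{3/2}\,\delta^{\gamma(\tau')}
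$$

*whenever the right-hand side is at most 1.*

**Proof.** Put $\nu=(2/\pi)\log(1/\delta)$. For $T>0$,

$$
\sup_{0<\varphi<\pi/2}e^{-\nu\varphi-T\cot\varphi}=\delta^{\gamma(T/\nu)}. \tag{8}
$$

Indeed, if $T<\nu$ the optimum has $\sin^2\varphi=T/\nu$, where $\gamma(T/\nu)=\frac2\pi(\varphi+\sin\varphi\cos\varphi)$. If $T\ge\nu$, it is approached as $\varphi\to\pi/2$.

We use principal branches on the half-plane $\operatorname{Re}\zeta>0$, where

$$
0\le\operatorname{Re}\big(\sqrt{1+\zeta^2}-\zeta\big)\le1,\qquad 0\le\operatorname{Re}\arctan\zeta\le\pi/2. \tag{9}
$$

For the first claim, write $\zeta=\sinh b$ with $\operatorname{Re}b>0$ and $|\operatorname{Im}b|<\pi/2$. The difference is then $e^{-b}$. On the boundary $\zeta=\mathrm iy$ there are two cases:

- If $|y|<1$, the root equals $\sqrt{1-y^2}$ and $\arctan\zeta=\mathrm i\operatorname{artanh}y$.
- If $|y|>1$, the root is imaginary and $|e^{-\nu\arctan\zeta}|=\delta$.

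We also use that a bounded holomorphic function on the half-plane is the Poisson integral of its boundary values.

*(a)* Take $f$ and $\varepsilon=c_1m^2\eta$ from Lemma 4 with $z=1$, and set $T=(m-1)/(q\kappa)=\nu\tau$. For $0<\varphi<\pi/2$ and $a=\cot^2\varphi$, define

$$
\psi(\zeta)=\frac{a\zeta^2-1}{\sqrt{1+\zeta^2}}=a\sqrt{1+\zeta^2}-\frac{a+1}{\sqrt{1+\zeta^2}},\qquad
F(\zeta)=f\big(e^{\psi(\zeta)/\kappa}\big)\,e^{-q(Ta\zeta+\nu\arctan\zeta)} .
$$

By (9), $\operatorname{Re}\psi\le a\operatorname{Re}\zeta+a$. Since $|f(\lambda)|\le\|f\|_{\mathbb D}\max(1,|\lambda|)^{m-1}$, the function $F$ is bounded.

For $|y|<1$ we have $\psi(\mathrm iy)\le-1$, so $f$ is evaluated in $[0,\rho]$. For $|y|>1$ it is evaluated on the unit circle, and the second factor has modulus $\delta^q$. In both cases (4) gives $|F(\mathrm iy)|\le\varepsilon^q$. Hence $|F|\le\varepsilon^q$ on the half-plane.

At $\zeta=\tan\varphi$ we have $\psi=0$ and $f(1)=1$. This gives $\varepsilon\ge e^{-\nu\varphi-T\cot\varphi}$. Now (8) and Lemma 4(i) prove (a).

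*(b)* By Theorem 3, it suffices to show that

$$
E(h,\delta)\le4\sqrt L\,\delta^{\gamma(\tau')}. \tag{10}
$$

Set $H=h-2L-2$ and $T=H/\kappa=\nu\tau'$.

*Step 1: fractional powers inside the window.* We claim that for each $t\in[L,L+H]$ there is a polynomial $p_t$ with

$$
\deg p_t\le h-2,\qquad \max_{[0,1]}|\lambda^t-p_t|\le\delta,\qquad \|p_t\|_2\le2\sqrt L. \tag{11}
$$

For $t\in[L,L+1]$ take $p_t=\sum_{k=0}^{2L+1}\binom tk(\lambda-1)^k$. Its coefficient of $\lambda^i$ is the Lagrange polynomial $\prod_{l\ne i}(t-l)/(i-l)$ on the nodes $0,\dots,2L+1$. Indeed, both have degree at most $2L+1$ in $t$, and they agree at those nodes.

The product $\prod_{l\ne i}|t-l|$ is largest when the omitted node is the one nearest to $t$. If that node is at distance $b\le1/2$, the product equals

$$
(L+1-b)\prod_{l=1}^L(l^2-b^2)\le L!\,(L+1)!.
$$

The $i$th coefficient thus has modulus at most $L!(L+1)!/(i!(2L+1-i)!)\le1$. This gives $\|p_t\|_2\le\sqrt{2L+2}\le2\sqrt L$.

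The omitted terms of the binomial series have a common sign on $[0,1]$. The error is therefore largest at $\lambda=0$, where it equals

$$
|p_t(0)|\le\binom{2L+1}{L}^{-1}\le3^{-L}\le\delta .
$$

Multiplying by $\lambda^i$, $0\le i\le H-1$, gives (11) for the remaining $t$.

*Step 2: powers beyond the window.* For $j\le L+H$, the choice $p=\lambda^j$ in (3) costs $\delta$. For larger $j$, write $j=L+H\sqrt{1+\zeta_0^2}$ with $\zeta_0=\cot\varphi>0$. We use Carleman's device of a quenching function (see Aizenberg, 1993). For $\lambda=e^{-\mu/\kappa}$ with $\mu\ge1$, let

$$
F(\zeta)=\exp\big(-\mu T\sqrt{1+\zeta^2}+T\zeta-\nu\arctan\zeta\big).
$$

By (9), $F$ is bounded. Moreover $|F(\mathrm iy)|=\delta$ for $|y|>1$, and $F(\zeta_0)=\lambda^{j-L}/M$ with $M=e^{\nu\arctan\zeta_0-T\zeta_0}$.

Take the real part of the Poisson formula at $\zeta_0$ and multiply it by $M\lambda^L$. This yields

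$$
\left|\lambda^j-M\int_{-1}^1\lambda^{L+H\sqrt{1-y^2}}\cos(Ty-\nu\operatorname{artanh}y)\,\frac{\zeta_0\,dy}{\pi(\zeta_0^2+y^2)}\right|\le M\delta .
$$

The inequality extends to $\lambda=0$ by continuity. The weight in the integral does not depend on $\lambda$ and has total variation at most 1. Replacing each fractional power by its polynomial from (11) gives $p$ of degree at most $h-2$ with

$$
\|\lambda^j-p\|_K+\delta\|p\|_2\le(2+2\sqrt L)\,M\delta .
$$

Finally, $M\delta=e^{-\nu\varphi-T\cot\varphi}\le\delta^{\gamma(\tau')}$ by (8). This proves (10). ∎

**Corollary 8.** *Let $K=[0,\rho]$ and let Assumption 2 hold. Consider any sequence of parameters with*

$$
\kappa\to\infty,\qquad \frac{\log(q\kappa\Lambda)}{\log(1/\delta)}\to0,\qquad \tau\to\tau_0\in(0,\infty).
$$

*Then DMDc with cutoff $\delta$ has worst-case error $\delta^{\gamma(\tau_0)+o(1)}$, both on exact data and at noise level $\sigma=\delta/(16\kappa)$. The optimal error $\mathcal E_*(\sigma)$ is also $\delta^{\gamma(\tau_0)+o(1)}$.*

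**Proof.** All prefactors in Theorem 7 are $\delta^{o(1)}$, and $0\le\tau-\tau'\le3\pi/\kappa$. Since $\gamma$ is continuous and $\gamma(\tau_0)>0$, the hypotheses of (b) eventually hold. This gives the upper bounds. Part (a) gives the lower bound for DMDc. Applied at level $\sigma=\delta^{1+o(1)}$, it gives the lower bound for $\mathcal E_*(\sigma)$. ∎

*Remark 1.* In Step 2 we have $\sin\varphi=H/(j-L)$, so the factor $e^{-\nu\varphi}$ is the arcsine law of Brown and Grabovsky (2024). The spectral gap contributes the factor $e^{-T\cot\varphi}$. The exponent (1) arises at the prediction lag where their product is largest.

*Remark 2.* If $K$ is the whole disc of radius $\rho$, then $E(h,\delta)=\max(\delta,\rho^{h-1})$. The choices $p=\lambda^j$ and $p=0$ give the upper bound. Cauchy's estimate at $j=h-1$, together with $E\ge\delta$, gives the lower bound. By Theorems 3 and 5, the optimal exponent for general contractions is therefore $\min(1,2\tau/\pi)$ in the limit of Corollary 8. For short records, symmetry raises it from $2\tau/\pi$ to about $4\sqrt\tau/\pi$.

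## 4. Case Study

We evaluate the exponent at the scales of the 2D diffusion example of Lu, Shin, and Zavala (2020), which has side length 40, diffusivity 0.45, and unit time step. With homogeneous Dirichlet conditions, central differences and backward Euler give a symmetric positive definite $A$ with $\kappa\approx40^2/(2\pi^2\cdot0.45)\approx180$. All actuators in that experiment follow one sinusoid, so effectively $q=1$. We choose $\delta=10^{-12}$, for which $\tau=1$ at $m\approx3170$.

| $m$ | $\tau$ | symmetric plants, $\gamma(\tau)$ | general contractions, $2\tau/\pi$ |
|---|---|---|---|
| 350 | 0.11 | 0.41 | 0.07 |
| 600 | 0.19 | 0.54 | 0.12 |
| 1000 | 0.32 | 0.68 | 0.20 |
| 3170 | 1.00 | 1.00 | 0.64 |

The entries are values of the limiting exponents and do not come from simulations. At these sizes, the prefactor in Theorem 7(b) is too large to certify an error level. The lower bound concerns the whole class of plants, and a particular heat equation may be easier to learn.

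The results have two consequences for experiment design. First, for $q=1$ the sinusoid of Section 3.1, applied from rest, already attains the optimal exponent. A richer signal cannot improve it. Second, the required length is proportional to the number of independent actuators. Reaching $\tau=1$ for all 84 actuators of that example corresponds to about $2.7\times10^5$ snapshots.

## 5. Conclusions and Future Work

For strictly contractive plants started at rest, DMDc with staggered inputs is stable and minimax optimal up to polynomial factors, once the optimal error is small. For symmetric positive semidefinite plants, its error exponent is given by (1) in the limit of Corollary 8.

The polynomial factors have not been optimized, and reducing them would make the bounds useful at moderate precision. Our lower bound covers pseudorandom binary inputs, but we have not shown that DMDc attains it with such inputs. It would also be useful to evaluate (3) for the sets $K$ that arise in convection–diffusion.

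## References

Aizenberg, L. (1993). *Carleman's Formulas in Complex Analysis*. Kluwer.

Brown, H.J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

Crouzeix, M. and Palencia, C. (2017). The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM J. Matrix Anal. Appl.*, 38, 649–655.

Dahleh, M.A., Theodosopoulos, T.V., and Tsitsiklis, J.N. (1993). The sample complexity of worst-case identification of FIR linear systems. *Systems Control Lett.*, 20, 157–166.

Helmicki, A.J., Jacobson, C.A., and Nett, C.N. (1991). Control oriented system identification: a worst-case/deterministic approach in $H_\infty$. *IEEE Trans. Automat. Control*, 36, 1163–1176.

Korda, M. and Mezić, I. (2018). On convergence of extended dynamic mode decomposition to the Koopman operator. *J. Nonlinear Sci.*, 28, 687–710.

Lu, H. and Tartakovsky, D.M. (2019). Predictive accuracy of dynamic mode decomposition. arXiv:1905.01587.

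Lu, Q., Shin, S., and Zavala, V.M. (2020). Characterizing the predictive accuracy of dynamic mode decomposition for data-driven control. arXiv:2003.01028.

Nüske, F., Peitz, S., Philipp, F., Schaller, M., and Worthmann, K. (2023). Finite-data error bounds for Koopman-based prediction and control. *J. Nonlinear Sci.*, 33, 14.

Proctor, J.L., Brunton, S.L., and Kutz, J.N. (2016). Dynamic mode decomposition with control. *SIAM J. Appl. Dyn. Syst.*, 15, 142–161.

Saff, E.B. and Totik, V. (1997). *Logarithmic Potentials with External Fields*. Springer.

Schmid, P.J. (2010). Dynamic mode decomposition of numerical and experimental data. *J. Fluid Mech.*, 656, 5–28.

Ulusarslan, A., Kilbertus, N., and Schneider, N. (2026). Limits of learning linear dynamics from experiments. arXiv:2605.12010.

Wu, Y. (2026). Control-channel informativity for Koopman EDMDc under behavior-policy data. arXiv:2605.17966.

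Zames, G., Lin, L., and Wang, L.Y. (1994). Fast identification $n$-widths and uncertainty principles for LTI and slowly varying systems. *IEEE Trans. Automat. Control*, 39, 1827–1838.
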